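\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\newcommand{\D}{\mathbb D}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sclass}{\mathcal S}
\newcommand{\Tset}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\Cb}{\mathscr C_\beta}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact Convergence Rates of Consistency Sets in\\ Frequency-Domain System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the consistency set shrinks when a system, analytic and bounded by $K$ on a disk of radius $\rho>1$, is measured at $N$ equally spaced frequencies with noise bounded by $\varepsilon$. Suppose first that the noise is circularly symmetric and i.i.d.\ up to conjugation, and that the true system satisfies the gain bound strictly. For noise uniform on a disk, on grids that avoid $0$ and $\pi$, the $H_\infty$ diameter is asymptotic in probability to $(0.8496\ldots)\,\varepsilon\ln N\ln\ln N/(N\ln\rho)$. This closes the gap between the bounds $\Omega(1/N)$ and $O((\ln N/N)^{2/3})$ of Honarpisheh and Sznaier. We find the exact rate and constant whenever the probability near the boundary of the noise disk follows a power law. If the boundary itself has probability $p>0$, the diameter is $\rho^{-pN/4+o(N)}$, whereas the previous bound was $O(N^{-2}\ln^2N)$. For worst-case noise, on the grid offset from $0$ by half a step, we find the sharp coefficient of $N^{-2}$ in the radius for zero measurements as $K/\varepsilon\to\infty$.
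\end{abstract}

\noindent\textbf{Keywords:} Frequency domain identification, set membership estimation, sample complexity, stochastic noise, Paley--Wiener spaces.

\section{Introduction}

A model intended for robust control must come with a bound on its error. When the measurement noise is bounded, such a bound is supplied by the consistency set, which contains the systems that agree with both the data and the prior information \citep{MV91,HJN91}. Its diameter determines, within a factor of two, the error that any interpolatory algorithm can certify.

Adversarial noise prevents this set from shrinking to a point. Random noise that comes close to its bound does not. For finitely many parameters, this effect was studied by \citet{AHL96} and \citet{BCT98}, and recent work gives finite-sample rates for state-space models \citep{XL25,ZYO25}. Statisticians have examined the same effect in regression with one-sided errors and finite smoothness \citep{HVK09,JMR14}. For analytic functions in Gaussian noise, \citet{GLT96} found the exact sup-norm risk, which involves a logarithm and an iterated logarithm.

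In the frequency domain, worst-case bounds for analytic classes go back to \citet{CNF95} and \citet{CG02}. The closest work to ours is \citet{HS26}. For $N$ equally spaced samples, they proved that the radius for zero measurements exceeds the noise level $\varepsilon$ by $\Theta(N^{-2})$. Their upper and lower coefficients differ by a factor of order $(K/\varepsilon)^2$, where $K$ is the prior gain bound. They also considered random noise that lies within distance $s$ of the boundary with probability at least of order $s^\beta$, and bounded the diameter by $O((\ln N/N)^{2/(1+2\beta)})$. Their lower bound, for uniform disk noise ($\beta=1$), is $\Omega(1/N)$. They left the true stochastic rate open.

We determine that rate and also sharpen the worst-case bounds. Sections~\ref{sec:notation} and~\ref{sec:problem} describe the setting. Section~\ref{sec:worst} gives worst-case bounds whose $N^{-2}$ coefficients agree asymptotically as $K/\varepsilon\to\infty$. Section~\ref{sec:stoch} contains the main results, for equally spaced samples and independent, circularly symmetric noise. At a fixed confidence level they are as follows.
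\begin{itemize}
\item For $\beta>0$, Theorem~\ref{thm:finite} gives an explicit diameter bound of order $(\ln N\ln\ln N/N)^{1/\beta}$.
\item If the boundary probability is asymptotic to a multiple of $s^\beta$, and $0$ and $\pi$ are not sampled, Theorem~\ref{thm:exact} shows that this order is exact and identifies the constant.
\item If the boundary has probability $p>0$, Theorem~\ref{thm:atom} shows that the best diameter bound is $\rho^{-pN/4+o(N)}$, where $\rho$ is the radius of analyticity.
\end{itemize}
Section~\ref{sec:numerical} evaluates the bounds on two examples, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Notation}\label{sec:notation}
We keep the notation of \citet{HS26}. Thus $j^2=-1$, $\D_\rho=\{z\in\C:|z|<\rho\}$, and a transfer function is a power series $H(z)=\sum_{i\ge0}h_iz^i$ with real coefficients. We write $\norm{H}_{\infty,\rho}=\sup_{\D_\rho}|H|$ and $\norm{H}_\infty=\norm{H}_{\infty,1}$. A set $\mathcal V$ of transfer functions has diameter and radius
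\[
 d(\mathcal V)=\sup_{G,H\in\mathcal V}\norm{G-H}_\infty,\qquad
 r(\mathcal V)=\inf_{G}\sup_{H\in\mathcal V}\norm{H-G}_\infty,
\]
where the infimum is over all transfer functions. We put $x_+=\max\{x,0\}$, and $a\sim b$ means $a/b\to1$. We use the standard fact that a polynomial of degree at most $n$ satisfies $\norm{P}_{\infty,\rho}\le\rho^n\norm{P}_\infty$.

\section{Problem Formulation}\label{sec:problem}
Let $\rho>1$ and $K,\varepsilon>0$. The true system $H_0$ lies in $\Sclass=\{H:\norm{H}_{\infty,\rho}\le K\}$. At the points $z_k=e^{j\theta_k}$, $k=0,\dots,N-1$, we observe
\[
 y_k=H_0(z_k)+\eta_k,\qquad|\eta_k|\le\varepsilon.
\]
The largest angular gap between adjacent points is $\Delta$. An important example is the grid
\begin{equation}\label{eq:grid}
 \theta_k=(2k+1)\pi/N,\qquad \Delta=2\pi/N,
\end{equation}
which avoids $0$ and $\pi$ when $N$ is even. The consistency set is
\[
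 \Tset(y)=\{H\in\Sclass:|y_k-H(z_k)|\le\varepsilon\text{ for all }k\}.
\]
It is convex and contains $H_0$.

An algorithm $\mathcal A$ is interpolatory if $\mathcal A(y)\in\Tset(y)$. Its local error is $e(\mathcal A,y)=\sup_{H\in\Tset(y)}\norm{H-\mathcal A(y)}_\infty$. Its global error $E(\mathcal A)$ is the supremum of $e(\mathcal A,y)$ over all possible data. Every interpolatory algorithm satisfies \citep[Chapter~10]{SS98}
\begin{equation}\label{eq:errors}
 \tfrac12d(\Tset(y))\le e(\mathcal A,y)\le d(\Tset(y)),\qquad
 r(\Tset(0))\le E(\mathcal A)\le2r(\Tset(0)),
\end{equation}
and $r(\Tset(0))=\sup_{H\in\Tset(0)}\norm{H}_\infty$.

\begin{definition}
For random noise and $0<\delta<1$, let $b_N^*(\delta)$ be the smallest number $b$ such that $\Pr\{d(\Tset(y))\le b\}\ge1-\delta$ for every $H_0\in\Sclass$.
\end{definition}

Thus $b_N^*(\delta)$ is the best high-probability diameter bound in the sense of \citet[Definition~1]{HS26}. We estimate $r(\Tset(0))$ and $b_N^*(\delta)$ from both sides. By \eqref{eq:errors}, the stochastic lower bounds concern the certified error $e(\mathcal A,y)$. The realized error $\norm{\mathcal A(y)-H_0}_\infty$ of a particular algorithm may be smaller.

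\section{Worst-Case Identification Bounds}\label{sec:worst}
A system in $\Sclass$ of norm $R$ behaves like a polynomial of degree about $\ln(K/R)/\ln\rho$. We make this precise near a peak of the frequency response, and then construct a system that nearly attains the resulting bound.

\subsection{Upper bound on $r(\Tset(0))$}
The following lemma adapts to a strip the classical cosine comparison of M.~Riesz and H\"ormander; see \citet[Lemma~3.4]{BCOS24}. Related derivative inequalities in a strip are due to \citet{O94}.

\begin{lemma}\label{lem:riesz}
Let $W$ be analytic with $|W|\le A$ on $|\Im\theta|<h$. Suppose that on $\R$ it is real and $|W|\le1=W(0)$. If $\nu\ge\arsinh(A)/h$, then $W(\theta)\ge\cos\nu\theta$ for $-\pi/\nu\le\theta\le\pi/\nu$.
\end{lemma}
\begin{proof}
By continuity in $\nu$, we may assume $\sinh\nu h>A$. Choose $h'<h$ with $\sinh\nu h'>A$, and let $t>0$ be so small that $Ae^{th^2}<\sinh\nu h'$. Put $V(\theta)=e^{-t\theta^2}W(\theta)$ and $\Phi(\theta)=\cos\nu\theta-V(\theta)$.

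Consider the rectangle $|\Re\theta|\le m\pi/\nu$, $|\Im\theta|\le h'$, with $m$ a large integer. On its horizontal sides, $|V|<\sinh\nu h'\le|\cos\nu\theta|$. On its vertical sides, $|V|<1\le|\cos\nu\theta|$. By Rouch\'e's theorem, $\Phi$ has exactly $2m$ zeros inside.

For integers $1\le|i|\le m$, the sign of $\Phi(i\pi/\nu)$ is $(-1)^i$. This gives $2m-2$ real zeros with $|\theta|>\pi/\nu$. Since $W'(0)=0$, the other two zeros are at the origin. As $\Phi(\pm\pi/\nu)<0$, we get $\Phi\le0$ on $[-\pi/\nu,\pi/\nu]$. Now let $t\to0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon<K$ and $\nu_+=\arsinh(1+2K/\varepsilon)/\ln\rho$. For any grid with $\nu_+\Delta<2\pi$,
\[
 r(\Tset(0))\le\varepsilon\sec(\nu_+\Delta/4).
\]
For $N>\nu_+$ equally spaced samples, the bound is $\varepsilon\sec(\pi\nu_+/(2N))$.
\end{theorem}
\begin{proof}
Let $H\in\Tset(0)$ have norm $R>\varepsilon$, attained at $e^{j\theta_*}$. Define
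\[
 W(\theta)=2R^{-2}H(e^{j(\theta_*+\theta)})H(e^{-j(\theta_*+\theta)})-1.
\]
For $|\Im\theta|<\ln\rho$, both arguments of $H$ lie in $\D_\rho$, and one lies in the closed unit disk. Hence $|W|\le1+2K/\varepsilon$. For real $\theta$, $W(\theta)=2R^{-2}|H(e^{j(\theta_*+\theta)})|^2-1$, so Lemma~\ref{lem:riesz} applies with $\nu=\nu_+$. Some sample lies within $\Delta/2$ of $\theta_*$. Therefore $2\varepsilon^2/R^2-1\ge\cos(\nu_+\Delta/2)$, that is, $\varepsilon/R\ge\cos(\nu_+\Delta/4)$.
\end{proof}

\begin{remark}
For polynomials of degree $n<N$, the corresponding factor is $\sec(\pi n/(2N))$ \citep{D12}. Theorem~\ref{thm:upper} shows that $\Sclass$ obeys the same inequality with effective degree $\nu_+$.
\end{remark}

\subsection{Lower bound on $r(\Tset(0))$}
The polynomial $(1+z^n)/2$ has the desired cosine profile at $\theta=0$, but its other peaks may fall on samples. We lower those peaks with a short moving average.

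\begin{theorem}\label{thm:lower}
On the grid \eqref{eq:grid}, set
\[
 m=\left\lfloor\frac{\ln(K/(2\varepsilon))}{\ln\rho}\right\rfloor,\qquad
 l=1+\left\lceil\frac{2\pi m^2}{N}\right\rceil,\qquad \nu_-=m-l.
\]
If $\nu_-\ge1$, then $r(\Tset(0))\ge\varepsilon\sec(\pi\nu_-/(2N))$.
\end{theorem}
\begin{proof}
The hypothesis gives $l\ge2$ and $N>2\pi m$. Thus $u=\pi\nu_-/(2N)<1/4$, $R=\varepsilon\sec u\le2\varepsilon$, and
\begin{equation}\label{eq:tan}
 \tan u\le4u/\pi\le2m/N\le l/(\pi m).
\end{equation}
Let
\[
 H(z)=R\,\frac{1+z^{\nu_-}}{2}\cdot\frac{1+z+\dots+z^{l-1}}{l}.
\]
Then $H(1)=R$ and $\norm{H}_{\infty,\rho}\le R\rho^m\le K$. It suffices to show that $|H(e^{j\theta})|\le\varepsilon$ for $\pi/N\le\theta\le\pi$.

Case 1: $\theta\le\pi/\nu_-$. Here $|H(e^{j\theta})|\le R\cos(\nu_-\theta/2)\le R\cos u=\varepsilon$.

Case 2: $\theta>\pi/\nu_-$. Put $x=\theta/2$. The moving average has modulus $D=|\sin lx|/(l\sin x)$, and we may assume $D\ne0$. Keeping two terms of the identity $l^2\csc^2lx=\sum_{i=0}^{l-1}\csc^2(x+i\pi/l)$ gives
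\[
 D^{-2}\ge1+\frac{\sin^2x}{\sin^2(x+\pi/l)}
 \ge1+\frac4{\pi^2}\left(\frac{x}{x+\pi/l}\right)^2
 \ge1+\frac4{\pi^2}\left(\frac{l}{l+2\nu_-}\right)^2
 \ge1+\frac{l^2}{\pi^2m^2}.
\]
By \eqref{eq:tan}, $D\le\cos u$, and so $|H(e^{j\theta})|\le RD\le\varepsilon$.
\end{proof}

\subsection{Global identification error}
\begin{corollary}\label{cor:worst}
On the grid \eqref{eq:grid}, if $N>\nu_+$ and $\nu_-\ge1$, every interpolatory algorithm satisfies
\[
 \varepsilon\sec\frac{\pi\nu_-}{2N}\le E(\mathcal A)\le2\varepsilon\sec\frac{\pi\nu_+}{2N}.
\]
If $\rho$ is fixed, $K/\varepsilon\to\infty$, and $N/\ln(K/\varepsilon)\to\infty$, then
\begin{equation}\label{eq:worstsharp}
 r(\Tset(0))-\varepsilon\sim\frac{\pi^2\varepsilon}{8N^2}\left(\frac{\ln(K/\varepsilon)}{\ln\rho}\right)^2.
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and \eqref{eq:errors}. In the stated limit, $\nu_+\sim\nu_-\sim\ln(K/\varepsilon)/\ln\rho=o(N)$. Since $\sec u-1\sim u^2/2$ as $u\to0$, \eqref{eq:worstsharp} follows.
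\end{proof}

\begin{remark}
For fixed $\rho$ and small $\varepsilon/K$, the coefficients of $N^{-2}$ in \citet[Theorems~1 and~2]{HS26} have orders $K$ and $\varepsilon^2/K$. The true order is $\varepsilon\ln^2(K/\varepsilon)$. When $\varepsilon$ is comparable to $K$, their upper bound can be smaller than ours, and the minimum of the two should be used.
\end{remark}

\section{Stochastic Identification Bounds}\label{sec:stoch}
From now on $K$, $\rho$, and $\varepsilon$ are fixed. Let $\U=\{k:0<\theta_k<\pi\}$. We use the noise model of \citet[Theorem~4]{HS26}.

\begin{assumption}\label{ass:noise}
The grid is equally spaced and invariant under conjugation. The variables $\eta_k$ with $\theta_k\in[0,\pi]$ are independent and bounded by $\varepsilon$, and the others are their conjugates. For $k\in\U$ they have a common circularly symmetric law that does not depend on $N$. Any noise at $0$ or $\pi$ is real.
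\end{assumption}

At frequencies other than $0$ and $\pi$, write $\eta_k=(\varepsilon-s_k)e^{j\phi_k}$, where $\phi_k$ is uniform and independent of $s_k\in[0,\varepsilon]$. Let $q(s)=\Pr\{s_k\le s\}$. If $H_0+G\in\Tset(y)$, then $|G(z_k)-\eta_k|\le\varepsilon$. As \citet{HS26} observed, projecting onto $e^{j\phi_k}$ gives
\begin{equation}\label{eq:half}
 \Re\bigl(e^{-j\phi_k}G(z_k)\bigr)\ge-s_k.
\end{equation}

\subsection{A finite-sample upper bound}
Like \citet{HS26}, we look near the peak of the error for a sample with small $s_k$ and opposing phase. Lemma~\ref{lem:riesz} allows the search to cover an interval of length of order $1/\ln(K/s)$. A second-derivative bound allows only order $\sqrt{s/K}$.

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass:noise}, let $0<\delta<1$ and $0<s\le\varepsilon$ with $q(s)>0$. Then $b_N^*(\delta)\le4s$ whenever
\[
 N\ge2L\left(1+\frac{12\ln(12L/\delta)}{q(s)}\right),\qquad\text{where}\quad
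 L=\left\lceil\frac6{\ln\rho}\arsinh\frac{K+s}{2s}\right\rceil.
\]
\end{theorem}
\begin{proof}
Divide $[0,\pi]$ into $L$ equal intervals and the phase circle into $12$ equal arcs. The interior of each interval contains at least $N/(2L)-1$ samples. Consider the event that, for every interval and every arc, some sample in that interior has $s_k\le s$ and $\phi_k$ in that arc. It fails with probability at most
\[
 12L\exp\left(-\frac{q(s)}{12}\left(\frac N{2L}-1\right)\right)\le\delta.
\]

On this event, suppose that $H_0+G\in\Tset(y)$ and $R=\norm{G}_\infty>2s$. Since $G$ has real coefficients, $G(e^{j\theta_*})=Re^{j\alpha}$ for some $\theta_*\in[0,\pi]$ and $\alpha\in\R$. The function
\[
 W(\theta)=\frac{e^{-j\alpha}G(e^{j(\theta_*+\theta)})+e^{j\alpha}G(e^{-j(\theta_*+\theta)})}{2R}
\]
is bounded by $(2K+R)/(2R)\le(K+s)/(2s)$ on $|\Im\theta|<\ln\rho$. For real $\theta$ it is the real part of $e^{-j\alpha}G(e^{j(\theta_*+\theta)})/R$. Thus Lemma~\ref{lem:riesz} applies with $\nu=L/6$.

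Choose a sample with $|\theta_k-\theta_*|\le\pi/L$, $s_k\le s$, and $\phi_k=\alpha+\pi+\psi$, $|\psi|\le\pi/6$. The number $w=e^{-j\alpha}G(z_k)/R$ has $|w|\le1$ and $\Re w\ge\cos(\pi/6)$, so $|\Im w|\le1/2$. Hence
\[
 -\Re\bigl(e^{-j\phi_k}G(z_k)\bigr)=R(\Re w\cos\psi+\Im w\sin\psi)\ge R\left(\tfrac34-\tfrac14\right)>s,
\]
contradicting \eqref{eq:half}. All of $\Tset(y)$ therefore lies within $2s$ of $H_0$.
\end{proof}

\begin{remark}
Suppose $q(s)\ge c(s/\varepsilon)^\beta$ with $c,\beta>0$, and fix $\delta$. Take $s=\varepsilon(C\ln N\ln\ln N/N)^{1/\beta}$ with $C$ large. Then $L=O(\ln N)$, and the theorem gives $b_N^*(\delta)=O((\ln N\ln\ln N/N)^{1/\beta})$. The exponent $1/\beta$ exceeds the earlier exponent $2/(1+2\beta)$ for every $\beta>0$.
\end{remark}

\subsection{The exact rate and constant}
The sharp constant is governed by the peak that is hardest to detect. For $\beta>0$, let $\Cb$ be the least constant such that
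\begin{equation}\label{eq:PW}
 \sup_{x\in\R}|f(x)|^\beta\le\Cb\int_\R|f(x)|^\beta\,dx
\end{equation}
for all entire $f$ of exponential type at most $\pi$ for which the integral is finite. This constant is finite and positive, $\mathscr C_2=1$, and $\mathscr C_1=0.54092882\ldots$ is the H\"ormander--Bernhardsson constant; see \citet[Section~1]{BCOS24}. \citet{LL15} showed that it arises as a scaling limit of polynomial extremal problems, and our proof uses the same rescaling. Define
\[
 \mu_\beta=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos^\beta\phi\,d\phi,\qquad
 \kappa_\beta=\min\{1,2^{1-\beta}\}\,\mu_\beta.
\]

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:noise}, suppose that $q(s)\sim c(s/\varepsilon)^\beta$ as $s\downarrow0$, with $c,\beta>0$. Let $\delta=\delta_N$ satisfy $\sup_N\delta_N<1$ and $\ln(1/\delta)=o(N)$. Set
\[
 \Lambda=\ln\frac1\delta+\max\left\{\ln\ln N,\ln\frac1\delta\right\},\qquad
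 \Gamma=\frac{\Cb}{c\beta\kappa_\beta\ln\rho},\qquad
 B_N=\varepsilon\left(\Gamma\,\frac\Lambda N\ln\frac N\Lambda\right)^{1/\beta}.
\]
\begin{enumerate}
\item[(a)] As $N\to\infty$, $b_N^*(\delta)\le(1+o(1))B_N$.
\item[(b)] If $0$ and $\pi$ are not sampled, then $b_N^*(\delta)\ge(2^{-1/\beta}-o(1))B_N$. If in addition $\beta\ge1$ or $\delta\ge1/\ln N$, then $b_N^*(\delta)\sim B_N$.
\item[(c)] If $0$ and $\pi$ are not sampled, then for each fixed $H_0$ with $\norm{H_0}_{\infty,\rho}<K$,
\[
 \left(\frac N{\ln N\ln\ln N}\right)^{1/\beta}d(\Tset(y))\longrightarrow\varepsilon\,\Gamma^{1/\beta}\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{corollary}\label{cor:uniform}
For uniform disk noise, fixed $\delta$, and the grid \eqref{eq:grid} with $N$ even,
\[
 b_N^*(\delta)\sim\frac{\pi\mathscr C_1}{2}\cdot\frac{\varepsilon\ln N\ln\ln N}{N\ln\rho},\qquad
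 \frac{\pi\mathscr C_1}2=0.8496\ldots
\]
\end{corollary}
\begin{proof}
Here $q(s)=1-(1-s/\varepsilon)^2$, so $\beta=1$, $c=2$, and $\kappa_1=1/\pi$.
\end{proof}

\begin{remark}
The factor $\ln N$ is the effective degree of the error. The factor $\ln\ln N$ comes from a maximum over about $\ln N$ possible locations of its peak. A peak at $0$ or $\pi$ is tested by only half as many independent samples, which explains the change in $\Lambda$ at $\delta=1/\ln N$. For $\beta\le1$, the diameter is asymptotically attained by a pair $H_0,H_0+G$. For $\beta>1$, it is attained by a pair $H_0\pm G/2$.
\end{remark}

\subsection{Noise with mass on the boundary}
If $p=q(0)>0$, about $pN/2$ independent samples have $s_k=0$. By \eqref{eq:half}, each confines the error to a random half-space through the origin. By the theorem of \citet{W62}, such half-spaces stop having a common direction when their number passes twice the dimension. This suggests an effective degree of $pN/4$, which the next theorem confirms.

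\begin{theorem}\label{thm:atom}
Under Assumption~\ref{ass:noise}, let $p=\Pr\{|\eta_k|=\varepsilon\}>0$ for $k\in\U$, and let $0<\gamma<p/4$. As $N\to\infty$:
\begin{enumerate}
\item[(a)] $\Pr\{d(\Tset(y))\le\rho^{-(p/4-\gamma)N}\}\to1$, uniformly in $H_0\in\Sclass$.
\item[(b)] $\Pr\{d(\Tset(y))\ge\rho^{-(p/4+\gamma)N}\}\to1$ for each fixed $H_0$ with $\norm{H_0}_{\infty,\rho}<K$.
\end{enumerate}
In particular, $b_N^*(\delta)=\rho^{-pN/4+o(N)}$ for every fixed $0<\delta<1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:atom}.
\end{proof}

\begin{remark}
Under the same hypothesis, \citet[Theorem~4(a)]{HS26} give $O(N^{-2}\ln^2N)$. Their noiseless worst-case error has order $\rho^{-N}$. Noise of fixed magnitude and uniform phase ($p=1$) therefore yields exactly one quarter of the noiseless exponent, whatever the value of $\varepsilon$.
\end{remark}

\section{Numerical Examples}\label{sec:numerical}
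We evaluate the bounds at the parameters of the two experiments in \citet{HS26}. The numbers come from the formulas and involve no simulation.

\subsection{Worst-case noise}
Let $\rho=1.08$, $K=100$, and $\varepsilon=0.7$. The earlier upper bound on $r(\Tset(0))-\varepsilon$ is about $8.3\times10^4/N^2$, so it needs about $1090$ samples to guarantee $r(\Tset(0))\le1.1\varepsilon$. Here $\nu_+\approx82.5$, and Theorem~\ref{thm:upper} gives the same guarantee with $302$ samples.

\subsection{Stochastic noise}
Let $\rho=1.25$, $K=2$, and $\varepsilon=0.5$, with uniform disk noise. To certify a diameter of $0.1$ with $\delta=0.05$, the earlier bound needs more than $6\times10^6$ samples. Theorem~\ref{thm:finite}, with $s=0.025$ and $L=119$, needs fewer than $3.1\times10^5$. Corollary~\ref{cor:uniform} gives the asymptotic value, approximately $1.90\ln N\ln\ln N/N$. For noise of fixed magnitude, Theorem~\ref{thm:atom} gives $b_N^*(\delta)^{1/N}\to0.9457\ldots$

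\section{Conclusion}\label{sec:conclusion}
For equally spaced samples and circularly symmetric noise, we found the exact rate and constant of the consistency-set diameter under a power law at the boundary, on grids avoiding $0$ and $\pi$. When the boundary carries mass, we found the exact exponential rate. In the worst case, we identified the coefficient of $N^{-2}$ in the limit $K/\varepsilon\to\infty$. We have not determined that coefficient for a fixed ratio $K/\varepsilon$, the subexponential factor in Theorem~\ref{thm:atom}, or the constant in Theorem~\ref{thm:exact} when both $\beta<1$ and $\delta<1/\ln N$.

\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We begin with two estimates for a single sample. For $\tau\ge0$ and $w_1,w_2\in\C$, define
\[
 J_\tau(w_1,w_2)=\frac1{2\pi}\int_0^{2\pi}\Bigl(\max_{i=1,2}\Re(e^{-j\phi}w_i)-\tau\Bigr)_+^\beta\,d\phi.
\]

\begin{lemma}\label{lem:one}
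(i) $J_0(w_1,w_2)\ge\kappa_\beta|w_1-w_2|^\beta$.

(ii) For $k\in\U$, as $w\to0$, $\Pr\{|\eta_k-w|>\varepsilon\}\le(1+o(1))\,c\mu_\beta(|w|/\varepsilon)^\beta$.
\end{lemma}
\begin{proof}
(i) Let $h(\phi)=(\max_i\Re(e^{-j\phi}w_i))_+$. Then $h(\phi)+h(\phi+\pi)\ge|\Re(e^{-j\phi}(w_1-w_2))|$. Apply $u^\beta+v^\beta\ge\min\{1,2^{1-\beta}\}(u+v)^\beta$ with $u=h(\phi)$, $v=h(\phi+\pi)$, and average over $\phi$.

(ii) The event is $s_k(\varepsilon+|\eta_k|)<-2|\eta_k|\Re(e^{-j\phi_k}w)+|w|^2$. It implies $s_k<(-\Re(e^{-j\phi_k}w))_++|w|^2/\varepsilon$. Its probability is thus at most
\[
 (1+o(1))\,c(|w|/\varepsilon)^\beta\,\E\bigl((\cos\phi_k)_++|w|/\varepsilon\bigr)^\beta,
\]
and the expectation tends to $\mu_\beta$.
\end{proof}

Throughout this appendix, $a=\lambda^{1/\beta}B_N$ for a fixed $\lambda>0$, and $n$ is a real number of the form $\ln(1/a)/\ln\rho+O(1)$. Since $\Lambda\to\infty$ and $\Lambda=o(N)$, we have $a\to0$ and
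\begin{equation}\label{eq:scale}
 n\sim\frac{\ln(N/\Lambda)}{\beta\ln\rho}\to\infty,\qquad n=O(\ln N),\qquad
 c\kappa_\beta\left(\frac a\varepsilon\right)^\beta\frac Nn\sim\lambda\Cb\Lambda.
\end{equation}

\subsection{Upper bound}
Fix $1<\lambda'<\lambda$, and define $n$ by $a\rho^n=2K$.

\emph{Step 1: a finite family of profiles.} Let $\mathcal P$ be the set of pairs $f=(f_1,f_2)$ of entire functions satisfying
\begin{equation}\label{eq:profile}
 |f_i(x)|\le e^{\pi|\Im x|}\quad(i=1,2),\qquad\max_{-1\le x\le1}|f_1(x)-f_2(x)|\ge1.
\end{equation}
By Montel's theorem, $\mathcal P$ is compact under locally uniform convergence. For $0<\tau<1$, the functional
\[
 I_\tau(f)=\int_{-1/\tau}^{1/\tau}J_\tau(f_1(x),f_2(x))\,dx
\]
is continuous on $\mathcal P$. As $\tau\downarrow0$, it increases to $\int_\R J_0(f_1,f_2)$. This limit is at least $\kappa_\beta/\Cb$, by Lemma~\ref{lem:one}(i) and \eqref{eq:PW}. The open sets $\{I_\tau>\lambda'\kappa_\beta/(\lambda\Cb)\}$ are therefore nested and cover $\mathcal P$. Hence we can fix $\tau$ such that
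\begin{equation}\label{eq:Itau}
 I_\tau(f)>\frac{\lambda'\kappa_\beta}{\lambda\Cb}\qquad\text{for all }f\in\mathcal P.
\end{equation}
Measure distances between pairs by the maximum over both components on $[-1/\tau,1/\tau]$. Fix a finite $\tau/2$-net $\mathcal F\subset\mathcal P$. Neither $\tau$ nor $\mathcal F$ depends on $N$ or $H_0$.

\emph{Step 2: a large diameter produces a profile.} Suppose $H_1,H_2\in\Tset(y)$ are more than $a$ apart. Take the farthest pair among $H_0,H_1,H_2$ and contract it toward $H_0$. By convexity, we obtain $G_1,G_2$ with
\[
 H_0+G_i\in\Tset(y),\qquad\norm{G_i}_\infty\le a=\norm{G_1-G_2}_\infty.
\]
The last norm is attained at a frequency in $[0,\pi]$. That frequency lies within $2\pi/n$ of a center $\vartheta\in(2\pi/n)\mathbb Z\cap[0,\pi]$.

Since $|G_i|\le2K=a\rho^n$ on $\D_\rho$, the three circles theorem gives $|G_i(z)|\le a\max\{1,|z|\}^n$. Consequently, the functions
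\[
 g_i(x)=a^{-1}e^{-j\pi x}G_i\bigl(e^{j(\vartheta+2\pi x/n)}\bigr)
\]
satisfy \eqref{eq:profile} on the half-plane $\Im x>-n\ln\rho/(2\pi)$. These half-planes exhaust $\C$. Any sequence of such pairs with $n\to\infty$ therefore has a subsequence converging to an element of $\mathcal P$. So for all large $N$, independently of $H_0$ and $y$, the pair $(g_1,g_2)$ is within $\tau/2$ of $\mathcal P$. It is then within $\tau$ of some $f\in\mathcal F$.

Consider the window of samples $\theta_k=\vartheta+2\pi x_k/n$ (mod $2\pi$) with $|x_k|\le1/\tau$, omitting $0$ and $\pi$. Put $\phi_k'=\phi_k+\pi-\pi x_k$. By \eqref{eq:half}, all these samples satisfy
\begin{equation}\label{eq:pass}
 s_k\ge a\Bigl(\max_{i=1,2}\Re\bigl(e^{-j\phi_k'}f_i(x_k)\bigr)-\tau\Bigr)_+.
\end{equation}

\emph{Step 3: a union bound.} Fix $\vartheta$ and $f\in\mathcal F$, and let $p_k$ be the probability that sample $k$ violates \eqref{eq:pass}. The hypothesis on $q$ also gives $\Pr\{s_k<s\}\sim c(s/\varepsilon)^\beta$. Since $\phi'_k$ is uniform and independent of $s_k$,
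\[
 p_k\ge(1-o(1))\,c(a/\varepsilon)^\beta J_\tau(f_1(x_k),f_2(x_k)).
\]
The $x_k$ have spacing $n/N\to0$, so summing over the window gives a Riemann sum. By \eqref{eq:scale} and \eqref{eq:Itau}, for large $N$ and all $\vartheta$ and $f\in\mathcal F$,
\[
 \sum_kp_k\ge(1-o(1))\,c(a/\varepsilon)^\beta\frac NnI_\tau(f)\ge\lambda'\Lambda.
\]

If the window lies in $(0,\pi)$, its samples are independent. They all satisfy \eqref{eq:pass} with probability at most $e^{-\lambda'\Lambda}$. There are $O(\ln N)$ such centers.

There are only $O(1/\tau)$ other centers. For each, the samples in one of the two open half-circles carry at least half of $\sum_kp_k$, and these samples are independent. The probability is then at most $e^{-\lambda'\Lambda/2}$.

Since $e^{-\Lambda}\le\min\{\delta/\ln N,\delta^2\}$ and $\Lambda\to\infty$, we conclude that
\begin{equation}\label{eq:uppertail}
 \sup_{H_0\in\Sclass}\Pr\{d(\Tset(y))>a\}
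 =O\bigl(e^{-\lambda'\Lambda}\ln N+e^{-\lambda'\Lambda/2}\bigr)=o(\delta).
\end{equation}
Letting $\lambda\downarrow1$ proves (a).

\subsection{Lower bound}
Now assume that $0$ and $\pi$ are not sampled. Fix $H_0$ with $K_0=K-\norm{H_0}_{\infty,\rho}>0$; for (b), take $H_0=0$. Fix $0<\lambda<\lambda'<1$.

\emph{Step 1: a localized peak.} There is an entire function $f$ of type at most $\pi$, decaying faster than every power on $\R$, such that
\begin{equation}\label{eq:near}
 f(0)=1,\qquad\int_\R|f|^\beta<\frac{\lambda'}{\lambda\Cb}.
\end{equation}
To see this, take $f_0$ of type at most $\pi$ satisfying \eqref{eq:near}. It exists by the definition of $\Cb$ and is bounded on $\R$. Let $\chi$ be the Fourier transform of a smooth probability density supported in $[-\pi,\pi]$. Then $f(x)=f_0((1-t)x)\chi(tx)$ works for small $t>0$, because $|\chi|\le1$ on $\R$. If $\beta\ge1$, replace $f(x)$ by $(f(x)+\overline{f(-\overline x)})/2$. This preserves \eqref{eq:near} and gives $f(-x)=\overline{f(x)}$ on $\R$.

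Put $F(x)=e^{j\pi x}f(x)$ and periodize it, as in Levitan's classical construction:
\[
 P(e^{j\theta})=\sum_{l\in\mathbb Z}F\left(\frac{n\theta}{2\pi}+nl\right).
\]
The $i$th Fourier coefficient is $n^{-1}\int_\R F(x)e^{-2\pi jix/n}dx$. By the Paley--Wiener theorem, it vanishes unless $0\le i\le n$. Thus $P$ is a polynomial of degree at most $n$, and its coefficients are real if $\beta\ge1$. For every $A>0$, uniformly in $n\ge1$ and $|\theta|\le\pi$,
\begin{equation}\label{eq:decay}
 P(e^{j\theta})=F\left(\frac{n\theta}{2\pi}\right)+O(n^{-A}),\qquad
 |P(e^{j\theta})|=O\bigl((1+n|\theta|)^{-A}\bigr).
\end{equation}
In particular, $\norm{P}_\infty\le C_0$ with $C_0$ independent of $n$. Define $n$ by $2C_0a\rho^n=K_0$. From \eqref{eq:decay} and $n/N\to0$, a Riemann sum gives, uniformly in $\vartheta$,
\begin{equation}\label{eq:riemann}
 \sum_{k=0}^{N-1}|P(e^{-j\vartheta}z_k)|^\beta\sim\frac Nn\int_\R|f|^\beta.
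\end{equation}

For $\vartheta\in[\pi/4,3\pi/4]$, define
\[
 G_\vartheta(z)=a\Bigl(P(e^{-j\vartheta}z)+\overline{P(e^{-j\vartheta}\overline z)}\Bigr).
\]
The second summand in the parentheses is $O(n^{-A})$ on the upper half-circle. If $\beta\ge1$, also define $G_0=aP$. Each of these polynomials $G$ has real coefficients, $\norm{G}_{\infty,\rho}\le K_0$, and $(1-o(1))a\le\norm{G}_\infty\le2C_0a$.

\emph{Step 2: the probability that one peak is consistent.} If $\beta\le1$, let $\mathcal E(G)$ be the event that $H_0+G\in\Tset(y)$. If $\beta>1$, let it be the event that both $H_0\pm G/2\in\Tset(y)$. In either case, $\mathcal E(G)$ implies $d(\Tset(y))\ge\norm{G}_\infty$.

By Lemma~\ref{lem:one}(ii), with a union bound over the two signs when $\beta>1$, a sample $k\in\U$ violates $\mathcal E(G)$ with probability at most
\begin{equation}\label{eq:kill}
 (1+o(1))\,c\kappa_\beta\bigl(|G(z_k)|/\varepsilon\bigr)^\beta.
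\end{equation}
These probabilities tend to zero uniformly. The samples in $\U$ are independent, and their conjugates impose no further constraint. The sum over $\U$ captures asymptotically all of \eqref{eq:riemann} for $G_\vartheta$, and exactly half of it for $G_0$. Thus \eqref{eq:scale} and \eqref{eq:near} give, for large $N$,
\begin{equation}\label{eq:survive}
 \Pr\mathcal E(G_\vartheta)\ge e^{-\lambda'\Lambda},\qquad
 \Pr\mathcal E(G_0)\ge e^{-\lambda'\Lambda/2}\quad(\beta\ge1).
\end{equation}

\emph{Step 3: the case $\delta<1/\ln N$.} Here $\Lambda=2\ln(1/\delta)$. If $\beta\ge1$, then $\Pr\mathcal E(G_0)\ge\delta^{\lambda'}>\delta$, so $b_N^*(\delta)\ge(1-o(1))a$. For any $\beta$, the same conclusion holds when $\lambda'<1/2$, because then $\Pr\mathcal E(G_{\pi/2})\ge\delta^{2\lambda'}>\delta$.

\emph{Step 4: the case $\delta\ge1/\ln N$.} Here $\Lambda=\ln(\ln N/\delta)\le2\ln\ln N$, and $n$ has order $\ln N$. Fix $0<\gamma<1-\lambda'$. Take $\lfloor n^{1-\gamma}\rfloor$ centers $\vartheta_i\in[\pi/4,3\pi/4]$ with spacing $n^{\gamma-1}$. Put $\mathcal E_i=\mathcal E(G_{\vartheta_i})$ and $S=\sum_i\Pr\mathcal E_i$. By \eqref{eq:survive},
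\[
 S/\delta\ge\lfloor n^{1-\gamma}\rfloor(\ln N)^{-\lambda'}\to\infty.
\]
Let $p_{ik}$ be the probability that sample $k\in\U$ violates $\mathcal E_i$. For $i\ne l$, every sample is at distance at least $n^{\gamma-1}/2$ from $\vartheta_i$ or from $\vartheta_l$. By \eqref{eq:decay}, \eqref{eq:kill}, and \eqref{eq:scale}, for $A$ large enough,
\[
 \sum_{k\in\U}\min\{p_{ik},p_{lk}\}=O(Na^\beta n^{-\gamma\beta A})=O(\Lambda n^{1-\gamma\beta A})=o(1).
\]
Hence, uniformly in $i\ne l$,
\[
 \Pr(\mathcal E_i\cap\mathcal E_l)\le\prod_{k\in\U}(1-\max\{p_{ik},p_{lk}\})
 =\frac{\Pr\mathcal E_i\,\Pr\mathcal E_l}{\prod_{k\in\U}(1-\min\{p_{ik},p_{lk}\})}
 =(1+o(1))\Pr\mathcal E_i\,\Pr\mathcal E_l.
\]
The second moment inequality now gives
\begin{equation}\label{eq:lowertail}
 \Pr\{d(\Tset(y))\ge(1-o(1))a\}\ge\Pr\bigcup_i\mathcal E_i\ge\frac1{1/S+1+o(1)}.
\end{equation}
The right side exceeds $\delta$ for large $N$, since $\delta/S\to0$ and $\sup_N\delta_N<1$. Again $b_N^*(\delta)\ge(1-o(1))a$.

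Letting $\lambda\uparrow1/2$ and $\lambda\uparrow1$ in Steps 3 and 4 proves the two claims in (b). Finally, take $\delta=1/2$. Then $B_N\sim\varepsilon(\Gamma\ln N\ln\ln N/N)^{1/\beta}$, the probability in \eqref{eq:uppertail} tends to zero, and the one in \eqref{eq:lowertail} tends to one. This proves (c).\qed

\section{Proof of Theorem~\ref{thm:atom}}\label{app:atom}
In this appendix $n$ is an integer, and $\R^n$ is identified with the real polynomials of degree less than $n$. For $k\in\U$, let $v_k\in\R^n$ represent the functional
\[
 v_k\cdot P=\Re\bigl(e^{-j\phi_k}P(z_k)\bigr).
\]
We use the theorem of \citet{W62} in the following form. Take $m\ge1$ independent random vectors in $\R^n$, each symmetric about zero, such that any $\min\{m,n\}$ of them are almost surely linearly independent. They lie in a common open half-space through the origin with probability
\begin{equation}\label{eq:wendel}
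 2^{1-m}\sum_{i=0}^{n-1}\binom{m-1}{i}.
\end{equation}

This formula alone gives neither bound. For (a), the constraints are perturbed by the tail of the power series. For (b), the true constraints are disks rather than half-planes. The first lemma handles the perturbation. It is the additivity of the Euler characteristic, which also underlies the counting behind \eqref{eq:wendel}.

\begin{lemma}\label{lem:reflect}
Let $C\subset\R^n$ be convex and $u_1,\dots,u_m\in\R^n$. Let $\sigma$ be uniform on $\{\pm1\}^m$, and let $I$ be a uniformly random subset of $\{1,\dots,m\}$. Then
\[
 \Pr\{\exists x\in C:\sigma_ku_k\cdot x\ge-1\ \forall k\}
 =\Pr\{\exists x\in C:|u_k\cdot x|\le1\ \forall k\in I\}.
\]
\end{lemma}
\begin{proof}
Write $\chi(D)=1$ if $D$ is nonempty and $\chi(D)=0$ otherwise. If $D$ is convex, its image under $x\mapsto u\cdot x$ is an interval. Therefore
\[
 \chi(D\cap\{u\cdot x\ge-1\})+\chi(D\cap\{u\cdot x\le1\})=\chi(D)+\chi(D\cap\{|u\cdot x|\le1\}).
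\]
So, conditionally on the other constraints, a half-space with random sign can be replaced by a slab imposed with probability $1/2$. Make this replacement for each $k$ in turn.
\end{proof}

The second lemma uses Jensen's formula one variable at a time, as in \citet{M62}.

\begin{lemma}\label{lem:det}
Any $n$ or fewer of the vectors $v_k$, $k\in\U$, are almost surely linearly independent. If $N\ge8$, $n\le|\U|$, and $k_1,\dots,k_n$ are drawn uniformly from $\U$ without replacement, independently of the phases, then
\[
 \E\ln|\det(v_{k_1},\dots,v_{k_n})|\ge-n\ln2.
\]
\end{lemma}
\begin{proof}
With $u(z)=(1,z,\dots,z^{n-1})$, we have $2v_k=e^{-j\phi_k}u(z_k)+e^{j\phi_k}u(\overline{z_k})$. For uniform $\phi$, Jensen's formula gives $\E\ln|e^{-j\phi}D_1+e^{j\phi}D_2|=\ln\max\{|D_1|,|D_2|\}$. Fix distinct indices and any choice $\zeta_l\in\{z_{k_l},\overline{z_{k_l}}\}$. Applying the formula to each column in turn leads to a Vandermonde determinant:
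\begin{equation}\label{eq:vander}
 \E_\phi\ln|\det(v_{k_1},\dots,v_{k_n})|\ge-n\ln2+\sum_{i<l}\ln|\zeta_i-\zeta_l|>-\infty.
\end{equation}
This proves the first claim for $n$ vectors. For $n'<n$ vectors, apply it to their first $n'$ coordinates.

Now draw the indices at random, and choose each $\zeta_l$ by a fair coin. Given $\zeta_i=z$, the point $\zeta_l$ is uniform on the grid points other than $z$, $\overline z$, and $\pm1$. The product of the distances from $z$ to all other grid points is $N$. Removing at most three factors, each at most $2$, leaves a product of at least $N/8\ge1$. Hence $\E\ln|\zeta_i-\zeta_l|\ge0$, and averaging \eqref{eq:vander} completes the proof.
\end{proof}

\subsection{Upper bound}
Let $n=\lfloor(p/4-\gamma/2)N\rfloor$, $m=\lfloor(p/4-\gamma/4)N\rfloor$, and $T=e^{\sqrt N}$. Define
\[
 \mathcal K=\{k\in\U:s_k=0\},\qquad
 Q=\{P\in\R^n:v_k\cdot P\ge-1\text{ for all }k\in\mathcal K\}.
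\]
The set $Q$ depends only on the noise. We show that, with probability tending to one, all its elements have norm at most $e^{o(N)}$.

\emph{Step 1: reduction to two-sided constraints.} Let $I$ be a uniformly random subset of $\mathcal K$. It contains each $k\in\U$ independently with probability $p/2$, and it is independent of the phases. For $k\in\U$, put
\[
 X_k=\sup\{|P(z_k)|:|v_l\cdot P|\le1\text{ for all }l\in I\setminus\{k\}\}.
\]
Multiplying the $v_l$ by independent random signs does not change their law. Condition on $\mathcal K$ and the phases, and apply Lemma~\ref{lem:reflect} to the four convex sets $\{\pm\Re P(z_k)>T\}$ and $\{\pm\Im P(z_k)>T\}$. This gives
\begin{equation}\label{eq:twosided}
 \Pr\Bigl\{\sup_{P\in Q}|P(z_k)|>2T\Bigr\}\le4\Pr\{X_k>T\}.
\end{equation}

\emph{Step 2: most $X_k$ are at most $T$.} We telescope log-determinants, a standard device in least squares theory \citep{LW82}. Realize $I$ as the first $|I|$ entries of a uniformly random ordering $k_1,k_2,\dots$ of $\U$, with $|I|$, the ordering, and the phases independent. Let $\Sigma_i=\sum_{l\le i}v_{k_l}v_{k_l}^\top$.

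By Lemma~\ref{lem:det}, $\Sigma_n$ is almost surely invertible and $\E\ln\det\Sigma_n\ge-n\ln4$. The entries of each $v_k$ are bounded by one, so Hadamard's inequality gives $\det\Sigma_m\le m^n$. Hence
\[
 \sum_{i=n}^{m-1}\E\ln\bigl(1+v_{k_{i+1}}^\top\Sigma_i^{-1}v_{k_{i+1}}\bigr)
 =\E\ln\frac{\det\Sigma_m}{\det\Sigma_n}\le n\ln(4m).
\]
Since $m-n\sim\gamma N/4$, some deterministic $i\in[n,m)$ has a term of size $O(\ln N)$. Fix this $i$, and put
\[
 Y_k=\max\{|P(z_k)|:P^\top\Sigma_iP\le1\}.
\]
For $k=k_{i+1}$, let a maximizer have $P(z_k)=Y_ke^{j\alpha}$. The Cauchy--Schwarz inequality gives $v_k^\top\Sigma_i^{-1}v_k\ge Y_k^2\cos^2(\phi_k-\alpha)$. The phase $\phi_k$ is uniform and independent of $(\Sigma_i,k)$, so $\E\ln\cos^2(\phi_k-\alpha)=-\ln4$. Using $1+Y^2\cos^2\phi\ge(1+Y^2)\cos^2\phi$, we obtain $\E\ln(1+Y_{k_{i+1}}^2)=O(\ln N)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
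 \Pr\{\sqrt N\,Y_{k_{i+1}}>T\}=O(\ln N/\sqrt N).
\end{equation}

The variable $X_k$ is independent of the event $\{k\notin I\}$, which has probability at least $1/2$. If $|I|\ge m$ and $k\notin I$, then $\{k_1,\dots,k_i\}\subset I\setminus\{k\}$, so $X_k\le\sqrt N\,Y_k$. Given $k_1,\dots,k_i$ and the phases, $k_{i+1}$ is uniform on the remaining indices. Therefore
\[
 \sum_{k\in\U}\Pr\{X_k>T\}\le2\sum_{k\in\U}\Pr\{X_k>T,\ k\notin I\}
 \le N\Pr\{|I|<m\}+N\Pr\{\sqrt N\,Y_{k_{i+1}}>T\}.
\]
Since $\E|I|=pN/4+O(1)$, Hoeffding's inequality makes the first term exponentially small. By \eqref{eq:markov}, the sum is $O(\sqrt N\ln N)$.

\emph{Step 3: from most grid points to the circle.} Call a grid point bad if $\sup_{P\in Q}|P(z_k)|>2T$. By \eqref{eq:twosided}, Step 2, and conjugate symmetry, the expected number of bad points on the whole grid is $O(\sqrt N\ln N)$. With probability tending to one, their number $b$ is at most $N^{2/3}$.

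On this event, let $Z(z)=\prod_{z_k\text{ bad}}(1-\overline{z_k}z)$. For $P\in Q$, the polynomial $PZ$ has degree less than $N$ and is bounded by $2^{b+1}T$ on the grid. By discrete Fourier inversion, its coefficients obey the same bound. The Taylor coefficients of $1/Z$ are dominated by those of $(1-z)^{-b}$, so the first $N$ of them have modulus at most $N^b$. Multiplying the two series gives
\[
 \sup_{P\in Q}\norm{P}_\infty\le N^{b+2}2^{b+1}T\le\exp\bigl(O(N^{2/3}\ln N)\bigr).
\]

\emph{Step 4: truncation.} Let $H_0+G\in\Tset(y)$, and let $P$ consist of the first $n$ terms of the power series of $G$. Cauchy's estimates give $\norm{G-P}_\infty\le t$, where $t=2K\rho^{-n}/(1-\rho^{-1})$. By \eqref{eq:half}, $P/t\in Q$. On the event of Step 3, and for every $H_0\in\Sclass$,
\[
 d(\Tset(y))\le2t\Bigl(1+\sup_{P\in Q}\norm{P}_\infty\Bigr)\le\rho^{-n+o(N)}.
\]
This proves (a).

\subsection{Lower bound}
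Let $K_0=K-\norm{H_0}_{\infty,\rho}>0$ and $n=\lceil(p/4+\gamma/2)N\rceil$. Since $q$ is right-continuous, we can fix $s_*\in(0,\varepsilon)$ with $q(s_*)<p+\gamma$. Now let $\mathcal K=\{k\in\U:s_k\le s_*\}$. With probability tending to one, $1\le|\mathcal K|\le(p+\gamma)N/2$. Condition on noise magnitudes for which this holds. Then $n\ge|\mathcal K|/2+\gamma N/4$.

\emph{Step 1: a polynomial with the right phases.} By Lemma~\ref{lem:det}, \eqref{eq:wendel}, and Hoeffding's inequality, with probability $1-o(1)$ there is $P\in\R^n$ such that
\begin{equation}\label{eq:wedge}
 P(z_k)\ne0,\qquad\bigl|\arg\bigl(e^{-j\phi_k}P(z_k)\bigr)\bigr|<\omega_k\qquad(k\in\mathcal K),
\end{equation}
where every $\omega_k=\pi/2$.

We lower the angles $\omega_k$ to $\pi/2-N^{-2}$ one at a time. Fix $k$ and condition on the other phases. The polynomials satisfying the other constraints form a convex cone. Their values at $z_k$ form a convex cone in $\C$. This cone is open, because $z_k$ is not real and $n\ge2$. The arguments of its nonzero elements therefore form an arc, which may be empty or the whole circle. The system \eqref{eq:wedge} is solvable exactly when $\phi_k$ is at distance less than $\omega_k$ from this arc. Lowering $\omega_k$ by $N^{-2}$ thus reduces the probability by at most $N^{-2}/\pi$. The total loss is at most $1/N$.

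\emph{Step 2: a consistent system.} Apply Step 1 to the phases $\phi_k-\arg(1-z_k^2)$, which are again independent and uniform. Let $G$ be the positive multiple of $(1-z^2)P(z)$ with $\norm{G}_\infty=a$, where $a=K_0\rho^{-n-1}$. Its degree is at most $n+1$, so $H_0+G\in\Sclass$. Moreover, $G(\pm1)=0$ and
\[
 \Re\bigl(e^{-j\phi_k}G(z_k)\bigr)\ge\sin(N^{-2})\,|G(z_k)|\qquad(k\in\mathcal K).
\]
Since $a$ is exponentially small, for large $N$ and $k\in\mathcal K$,
\[
 |\eta_k-G(z_k)|^2\le\varepsilon^2-|G(z_k)|\bigl(2(\varepsilon-s_*)\sin(N^{-2})-a\bigr)\le\varepsilon^2.
\]
For $k\in\U\setminus\mathcal K$, we have $|\eta_k-G(z_k)|\le\varepsilon-s_*+a\le\varepsilon$. The remaining constraints hold by conjugation or because $G(\pm1)=0$. Hence, with probability tending to one, $H_0+G\in\Tset(y)$ and
\[
 d(\Tset(y))\ge a\ge\rho^{-(p/4+\gamma)N}.
\]
This proves (b). The statement about $b_N^*(\delta)$ follows from (a) and from (b) with $H_0=0$.\qed

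\end{document}
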